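# On the Number of Decision Matrices in Lossless Lyapunov Inequalities for Discrete-Time Linear Systems with Stationary Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hosoe and Hagiwara characterized second-moment exponential stability of linear systems with general stochastic dynamics by a Lyapunov inequality whose unknown depends on the whole history of the driving process. This paper determines when that unknown can be restricted to combinations of $N$ constant decision matrices without losing necessity for any system, of any state dimension. The process is assumed to be stationary and to have no sample path of positive probability. The least such $N$ is shown to be the Hankel rank of the process. If the inverse of the Lyapunov matrix is restricted instead, the least $N$ is the hidden Markov order when the weights may use auxiliary random variables, and the number of causal states when they may use only the past. The lower bounds allow both the matrices and the weights to be chosen separately for each system. Applications include the optimal worst-case order of conservatism for Markov processes with smooth, uniformly positive transition densities.

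**Index Terms**—Discrete-time linear systems, stochastic dynamics, Lyapunov inequalities, conservatism, hidden Markov models.

## I. Introduction

Random changes of system dynamics are often correlated in time. Packet losses come in bursts, components age, and environmental parameters drift. Hosoe and Hagiwara [1] showed that second-moment exponential stability can be characterized by a Lyapunov inequality under any such dependence. Their Lyapunov matrix $P_k$ is a function of the history of the driving process $\xi$, and it has to be restricted before numerical computation.

The usual restrictions have one of the forms

$$P_k=\sum_{i=1}^N\phi_{ik}Q_i\qquad\text{or}\qquad P_k^{-1}=\sum_{i=1}^N\phi_{ik}Q_i,\tag{1}$$

with constant decision matrices $Q_i$ and random scalar weights $\phi_{ik}$. The first form includes constant [2], mode-dependent [3], path-dependent [4] and polytopic [5] Lyapunov matrices. The second is common in conditions intended for synthesis [6]. One matrix is enough for independent and identically distributed (i.i.d.) processes [2], and one matrix per mode is enough for finite Markov chains [3]. For Markov processes on general spaces, the criteria of [7] and [1] retain a function as their unknown. Since [1] derives such criteria from a single inequality, it raises the question of how far that inequality can be reduced for a given process.

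This paper answers the question for stationary processes with no sample path of positive probability. Table I gives the least $N$ for which (1) causes no loss, simultaneously for systems of all state dimensions. Its entries are classical measures of the size of a process [8]–[10], and each may be infinite.

**Table I. Least number of decision matrices**

| Restricted matrix | Weights use only the past of $\xi$ | Weights may use auxiliary variables |
|---|---|---|
| $P_k$ | Hankel rank | Hankel rank |
| $P_k^{-1}$ | number of causal states | hidden Markov order |

The upper bounds follow quickly from the construction in [1]. The contribution lies in the lower bounds. The closest earlier lower bounds concern arbitrary deterministic switching: Ando and Shih [11] quantified the conservatism of a common quadratic form, and Ahmadi and Jungers [12] showed that several families of Lyapunov functions require unbounded complexity. Those results do not describe the dependence on the law of a driving process. In the other direction, mode reduction [13] exploits similarities between the modes of a particular Markov jump system.

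Our proofs construct systems for which any nearly optimal solution of the form (1) yields an accurate predictor of the future of $\xi$. Three borrowed ideas enter: matrices that read words, as in [14]; the norm identity for anticommuting matrices that underlies the uncertainty relations of [15]; and the logarithmic growth argument of Kelly [16].

The paper thus aims at (i) extracting predictors from Lyapunov matrices, (ii) establishing Table I, and (iii) evaluating the consequences for specific processes. Section II gives the definitions, and Sections III, IV and V treat these aims in turn.

As for notation, ${\bf R}$, ${\bf Z}$ and ${\bf N}_0$ are the reals, integers and non-negative integers. We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_1$ for the $\ell_1$ norm of a vector, and $\|\cdot\|_*$ for the trace norm. For a positive vector $y$, $1/y$ is its entrywise reciprocal. The integral of $f$ against a measure $\nu$ is $\nu(f)$. Relations between random variables hold almost surely.

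## II. Systems with Stationary Stochastic Dynamics and Stability Certificates

### A. Systems and Stability

Let $\xi=(\xi_k)_{k\in{\bf Z}}$ be an ${\bf R}^Z$-valued process. Put $\xi^{k+}=(\xi_k,\xi_{k+1},\ldots)$, and let ${\cal G}_k$ be the $\sigma$-algebra generated by $(\xi_j)_{j<k}$. We consider

$$x_{k+1}=A(\xi_k)x_k\tag{2}$$

with a Borel function $A:{\bf R}^Z\to{\bf R}^{n\times n}$. As in [1], a *system* is always required to have $E[\|A(\xi_0)\|^2\mid{\cal G}_0]$ essentially bounded. The process is fixed, while $n$ and $A$ vary.

**Assumption 1.** The process $\xi$ is strictly stationary, and the law of $\xi^{0+}$ has no atoms.

By the Poincaré recurrence theorem, any atom would be a periodic sequence. The second requirement therefore excludes only periodic paths of positive probability. Neither ergodicity nor mixing is assumed.

Let $\Phi_0=I$ and $\Phi_j=A(\xi_{j-1})\cdots A(\xi_0)$. Denote by $\lambda_{\min}(A)$ the infimum of those $\lambda>0$ for which some constant $a$ satisfies

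$$E[\Phi_j^T\Phi_j\mid{\cal G}_0]\le a\lambda^{2j}I\quad(\forall j\in{\bf N}_0).$$

We call the system *stable* if $\lambda_{\min}(A)<1$. This is exponential stability in the second moment [1, Definition 5], with the initial histories understood almost surely.

### B. Certificates

**Definition 1 (Certificate).** A *certificate of rate $\lambda$* consists of a filtration $({\cal H}_k)_{k\ge0}$ with ${\cal G}_k\subset{\cal H}_k$ and symmetric ${\cal H}_k$-measurable matrices $P_k$ such that

$$\underline\epsilon I\le P_k\le\overline\epsilon I,\qquad E[A(\xi_k)^TP_{k+1}A(\xi_k)\mid{\cal H}_k]\le\lambda^2P_k\quad(\forall k\in{\bf N}_0)\tag{3}$$

for some positive constants $\underline\epsilon,\overline\epsilon$. It may be defined on any probability space carrying a copy of $\xi$. It is *past-measurable* if ${\cal H}_k={\cal G}_k$.

Iterating (3) gives $\lambda_{\min}(A)\le\lambda$. The two Lyapunov inequalities in [1, Theorems 3 and 4] give certificates with ${\cal H}_k={\cal G}_k$ and ${\cal H}_k={\cal G}_{k+1}$, respectively. Other filtrations allow dependence on hidden modes or on future values of $\xi$.

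**Definition 2 (Number of Terms).** A certificate is a *direct $N$-term* certificate if all $P_k$ lie in one deterministic linear space of symmetric matrices of dimension at most $N$. It is an *inverse $N$-term* certificate if all $P_k^{-1}$ do. A class of certificates is *lossless* for $\xi$ if every stable system, of every dimension, has a certificate of rate less than one in that class.

These are the two forms in (1). No formula for the weights is prescribed, and they may depend on $A$ and $k$.

Certificates exist by the construction in [1, Theorem 3], which we recall. For $\lambda>\lambda_{\min}(A)$, put

$$W_0=\sum_{j\ge0}\lambda^{-2j}\Phi_j^T\Phi_j,$$

and let $W_k$ be the same function evaluated at $\xi^{k+}$. These matrices are integrable and satisfy $W_k=I+\lambda^{-2}A(\xi_k)^TW_{k+1}A(\xi_k)$. Consequently,

$$P_k=E[W_k\mid{\cal H}_k]\tag{4}$$

is a certificate of rate $\lambda$ whenever it is uniformly bounded. This is the case for ${\cal H}_k={\cal G}_k$.

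### C. Three Indices of a Process

**Definition 3 (Indices).**

1. The *Hankel rank* $r(\xi)$ is the dimension of the space of random variables $E[g(\xi^{0+})\mid{\cal G}_0]$, where $g$ ranges over bounded Borel functions.
2. The *hidden Markov order* $h(\xi)$ is the least $N$ for which a copy of $\xi$ is jointly stationary with a $\{1,\ldots,N\}$-valued process $z$ such that the conditional law of $(\xi_k,z_{k+1})$, given $(\xi_j)_{j<k}$ and $(z_j)_{j\le k}$, depends only on $z_k$.
3. The *number of causal states* $c(\xi)$ is the least $N$ for which the conditional law of $\xi^{0+}$ given ${\cal G}_0$ belongs almost surely to a fixed set of $N$ measures.

The last two indices are infinite when no such $N$ exists.

## III. Relations between Certificates and Predictors

Assumption 1 is in force throughout this section.

### A. Construction of Test Systems

All the above notions are invariant under Borel isomorphisms of the range of $\xi_k$. We therefore identify ${\bf R}^Z$ with the Cantor set ${\bf K}=\{0,1\}^{{\bf N}_0}$. The path space $\boldsymbol\Xi={\bf K}^{{\bf N}_0}$ is then compact and metrizable. A function on it is *elementary* if it depends on finitely many digits of finitely many coordinates. Elementary functions are uniformly dense in the continuous functions.

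Fix positive integers $L$ and $\tau$. The first $L$ digits of $\xi_k$ form a *letter*, and a string of $\tau$ letters is a *word*. Let $w_k$ be the word read from $\xi_k,\ldots,\xi_{k+\tau-1}$, and put

$$\pi_w=\Pr(w_0=w),\qquad\beta=\Big(\sum_w\pi_w^2\Big)^{1/2}.$$

The number $\beta^2$ is the probability that two independent copies of $\xi$ produce the same word. Hence $\beta\to0$ as $L,\tau\to\infty$. If $\xi_0$ itself has no atoms, one may keep $\tau=1$.

Suppose a probability vector $f(w)\in{\bf R}^d$ is given for each word. Order the words arbitrarily. Take real symmetric orthogonal matrices $U_{s,w}$ and $V_{s,w}$ $(s=1,\ldots,d)$ of a common size $n_0$ such that the following pairs anticommute and all other pairs commute:

- $U_{s,w}$ and $U_{t,w}$, for $s\ne t$;
- $U_{s,v}$ and $U_{t,w}$, for $v<w$ and $s<t$;
- $V_{s,v}$ and $V_{t,w}$, for $v<w$ and $s<t$.

Any such pattern can be realized as follows. Number the desired matrices and use one tensor factor ${\bf R}^2$ for each. Matrix $i$ exchanges the two coordinates of factor $i$, acts as ${\rm diag}(1,-1)$ on each factor $j<i$ for which it is to anticommute with matrix $j$, and acts as the identity elsewhere.

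If orthogonal matrices $G_i$ anticommute pairwise and are all symmetric or all skew-symmetric, then

$$\Big(\sum_i\alpha_iG_i\Big)^T\Big(\sum_i\alpha_iG_i\Big)=\Big(\sum_i\alpha_i^2\Big)I.\tag{5}$$

Define

$$H_w=\begin{bmatrix}U_{1,w}\\ \vdots\\ U_{d,w}\end{bmatrix},\qquad C_w=\begin{bmatrix}\sqrt{f_1(w)}V_{1,w}&\cdots&\sqrt{f_d(w)}V_{d,w}\end{bmatrix},\qquad B_w=H_wC_w.$$

For fixed $v$ and $w$, the matrices $V_{s,w}U_{s,v}$ are symmetric, orthogonal and pairwise anticommuting. By (5),

$$C_wH_v\ \text{ is orthogonal for all } v,w.\tag{6}$$

Since $H_w^TH_w=dI$ and $C_wC_w^T=I$, every nonempty product of the $B_w$ has norm $\sqrt d$.

The *test system* applies these matrices while reading one letter at a time. Its state has a block $x^u\in{\bf R}^{dn_0}$ for each string $u$ of fewer than $\tau$ letters, including the empty string $\emptyset$. When the current letter is $a$, its matrix acts by

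$$(Ax)^{ua}=x^u\quad(|u|\le\tau-2),\qquad(Ax)^\emptyset=\sum_{|u|=\tau-1}B_{ua}x^u,$$

with all remaining blocks equal to zero. Let $J$ be the inclusion of the block $\emptyset$, and let $\Psi_k=A(\xi_{k+\tau-1})\cdots A(\xi_k)$. Each step advances the string length by one modulo $\tau$, so

$$\Psi_kJ=JB_{w_k},\qquad J^T\Psi_k=B_{w_k}J^T.\tag{7}$$

A vector supported on one block is moved between blocks and multiplied only by matrices $B_w$. Thus all products of values of $A$ are uniformly bounded. Together with (7), this gives $\lambda_{\min}(A)=1$.

### B. Reduction to Scalar Inequalities

The next lemma says that a low-dimensional space of matrices can have substantial correlation with the matrices of only a few words. We partition matrices of size $dn_0$ into blocks $Q_{st}$ of size $n_0$.

**Lemma 1.** Let ${\cal Q}$ be a space of symmetric matrices of size $dn_0$ with $\dim{\cal Q}\le N$. There are numbers $\gamma_w\ge0$ with $\sum_w\pi_w\gamma_w\le2Nd^2\beta$ such that

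$$|{\rm tr}(U_{s,w}Q_{st}U_{t,w})|\le\gamma_w\sqrt{{\rm tr}\,Q_{ss}\ {\rm tr}\,Q_{tt}}\tag{8}$$

for every positive semidefinite $Q\in{\cal Q}$, every $w$ and all $s\ne t$. The same inequality holds with $V$ in place of $U$.

*Proof:* Fix $s\ne t$ and put $G_w=U_{t,w}U_{s,w}$, which is orthogonal and skew-symmetric. For $v<w$, exactly one of the four pairs consisting of a factor of $G_v$ and a factor of $G_w$ anticommutes. Hence $G_v$ and $G_w$ anticommute.

The $(s,t)$ blocks of members of ${\cal Q}$ form a space of dimension at most $N$. By Auerbach's lemma, it has a basis $(Y_i)$ with $\|Y_i\|_*=1$ in which each coordinate of any element $Y$ has modulus at most $\|Y\|_*$. Therefore

$$|{\rm tr}(Q_{st}G_w)|\le\|Q_{st}\|_*\sum_i|{\rm tr}(Y_iG_w)|.$$

Writing $Q$ as a Gram matrix gives $\|Q_{st}\|_*\le\sqrt{{\rm tr}\,Q_{ss}\,{\rm tr}\,Q_{tt}}$. For each $i$, a suitable choice of signs and (5) give

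$$\sum_w\pi_w|{\rm tr}(Y_iG_w)|={\rm tr}\Big(Y_i\sum_w\pm\pi_wG_w\Big)\le\beta.$$

The argument also applies to $G_w=V_{t,w}V_{s,w}$, which is symmetric. Define $\gamma_w$ by summing $|{\rm tr}(Y_iG_w)|$ over $i$, over the pairs $(s,t)$ and over the two families. ∎

Now suppose the test system has a direct or inverse $N$-term certificate of rate $\lambda$. In the direct case put $b=1$. In the inverse case put $b=\min_{s,w}f_s(w)$ and assume $b>0$. Set

$$\mu=\lambda^{2\tau},\qquad\delta=4Nd^3\beta/b.$$

**Lemma 2.** In this situation there exist

- constants $\theta_w\in[0,1]$ with $\sum_w\pi_w\theta_w\le\delta$;
- a subspace ${\cal U}\subset{\bf R}^d$ of dimension at most $N$;
- ${\cal H}_k$-measurable scalars $m_k$ lying between two positive constants independent of $k$;
- ${\cal H}_k$-measurable positive vectors $y_k$, with $y_k\in{\cal U}$ in the direct case and $1/y_k\in{\cal U}$ in the inverse case,

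such that, for all $k\ge0$ and all $s$,

$$E[m_{k+\tau}\mid{\cal H}_k]\le\mu m_k,\tag{9}$$

$$E[(1-\theta_{w_k})f_s(w_k)m_{k+\tau}\mid{\cal H}_k]\le\mu y_{k,s},\tag{10}$$

$$(1-\theta_{w_{k-\tau}})\|y_k\|_1\le m_k.\tag{11}$$

In the direct case, (10) holds even without the factor $1-\theta_{w_k}$.

*Proof:* Put $\tilde P_k=J^TP_kJ$ in the direct case and $\tilde P_k=(J^TP_k^{-1}J)^{-1}$ in the inverse case. We claim that

$$E[B_{w_k}^T\tilde P_{k+\tau}B_{w_k}\mid{\cal H}_k]\le\mu\tilde P_k.\tag{12}$$

Iterating (3) gives $E[\Psi_k^TP_{k+\tau}\Psi_k\mid{\cal H}_k]\le\mu P_k$. The direct case of (12) follows from the first identity in (7). In the inverse case,

$$u^T\tilde P_ku=\min\{x^TP_kx: J^Tx=u\}.$$

Apply the iterated inequality to the minimizer $x$, which is ${\cal H}_k$-measurable, and use $J^T\Psi_kx=B_{w_k}u$. This proves (12).

The matrices $\tilde P_k$, respectively $\tilde P_k^{-1}$, lie in a fixed space ${\cal Q}$ of dimension at most $N$. Take $\gamma_w$ from Lemma 1 and define

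$$\theta_w=\min\{1,2d\gamma_w/b\},\qquad{\cal U}=\{({\rm tr}\,Q_{ss})_{s=1}^d: Q\in{\cal Q}\}.$$

Let $M_k=H_{w_{k-\tau}}^T\tilde P_kH_{w_{k-\tau}}$, so that $d\underline\epsilon I\le M_k\le d\overline\epsilon I$. Fix $k$ and abbreviate $v=w_{k-\tau}$ and $w=w_k$. We drop the subscript $k$ and mark time $k+\tau$ by a prime. Then (12) reads

$$E[C_w^TM'C_w\mid{\cal H}]\le\mu\tilde P.\tag{13}$$

The matrix $H_v$ is ${\cal H}$-measurable, and $O=C_wH_v$ is orthogonal by (6). Hence

$$E[O^TM'O\mid{\cal H}]\le\mu M.\tag{14}$$

*Direct case.* Put $m={\rm tr}\,M$ and $y_s={\rm tr}\,\tilde P_{ss}$. The trace of (14) is (9). The trace of the $s$th diagonal block of (13) is (10) without the factor $1-\theta_w$. Finally, (8) gives

$$m=\sum_{s,t}{\rm tr}(U_{s,v}\tilde P_{st}U_{t,v})\ge\|y\|_1-\gamma_v\sum_{s\ne t}\sqrt{y_sy_t}\ge(1-d\gamma_v)\|y\|_1.$$

Since $m>0$, this implies (11).

*Inverse case.* Put $X=\tilde P^{-1}$, $m=1/{\rm tr}\,M^{-1}$ and $y_s=1/{\rm tr}\,X_{ss}$. The Cauchy–Schwarz inequality gives

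$${\rm tr}(Y^TMY)\ge m\,({\rm tr}\,Y)^2\tag{15}$$

for all square $Y$, and likewise for $M'$ and $m'$. Equality holds at $Y_0=mM^{-1}$, which has trace one. Applying (15) for $M'$ to $OY_0O^T$ gives $m'\le{\rm tr}(Y_0^TO^TM'OY_0)$. Now (14) yields (9).

To prove (11), let $\Gamma$ be the block column with blocks $(y_s/\|y\|_1)U_{s,v}$, so that $\Gamma^TH_v=I$. We have $H_vM^{-1}H_v^T\le X$, because $\tilde P^{1/2}H_vM^{-1}H_v^T\tilde P^{1/2}$ is an orthogonal projection. Thus $M^{-1}\le\Gamma^TX\Gamma$. Taking traces and using (8),

$$\frac1m\le\frac{\|y\|_1+\gamma_v\sum_{s\ne t}\sqrt{y_sy_t}}{\|y\|_1^2}\le\frac{1+d\gamma_v}{\|y\|_1},$$

which implies (11).

To prove (10), multiply (13) by $X$ on both sides and take the trace of the $s$th diagonal block. With $Y=\sum_t\sqrt{f_t(w)}V_{t,w}X_{ts}$, the result is $E[{\rm tr}(Y^TM'Y)\mid{\cal H}]\le\mu/y_s$. Applying (15) for $M'$ to $YV_{s,w}$, we obtain

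$$E[m'\,({\rm tr}\,YV_{s,w})^2\mid{\cal H}]\le\mu/y_s.\tag{16}$$

Let $s_*$ minimize $y_s$. Suppose first that $y_s\le y_{s_*}/b$. Lemma 1 and $f_s\ge b$ give

$${\rm tr}\,YV_{s,w}\ge\frac{\sqrt{f_s(w)}}{y_s}-\frac{d\gamma_w}{\sqrt{y_sy_{s_*}}}\ge\frac{\sqrt{f_s(w)}}{y_s}\Big(1-\frac{d\gamma_w}{b}\Big).$$

It follows that $({\rm tr}\,YV_{s,w})^2\ge(1-\theta_w)f_s(w)/y_s^2$, the case $\theta_w=1$ being trivial. Hence (16) proves (10) for these $s$, including $s_*$. For every other $s$, use $f_s\le1\le f_{s_*}/b$ to get

$$E[(1-\theta_w)f_s(w)m'\mid{\cal H}]\le\mu y_{s_*}/b<\mu y_s.\qquad∎$$

### C. Extraction of a Predictor

Define the probability vectors

$$p_k=E[f(w_k)\mid{\cal H}_k],\qquad q_k=y_k/\|y_k\|_1.$$

The first is the true prediction of $f(w_k)$. The second is read from the certificate and satisfies

$$q_k\in{\cal U}\ \text{ (direct case)},\qquad 1/q_k\in{\cal U}\ \text{ (inverse case)}.\tag{17}$$

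**Theorem 1.** Under Assumption 1 and the hypotheses of Lemma 2,

$$\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}E\|p_k-q_k\|_1^2\le8\big(1-\lambda^{-\tau}+2\sqrt\delta\big).\tag{18}$$

*Proof:* Put $R_k=\sqrt{m_{k+\tau}/m_k}$, and again write $v=w_{k-\tau}$, $w=w_k$. Since $\sum_sf_s=1$, the conditional Cauchy–Schwarz inequality, (10) and (11) give

$$E[(1-\theta_v)(1-\theta_w)R_k\mid{\cal H}_k]\le(1-\theta_v)\sum_s\sqrt{p_{k,s}\,\frac{\mu y_{k,s}}{m_k}}\le\sqrt\mu\sum_s\sqrt{p_{k,s}q_{k,s}}.$$

By (9), $E[R_k^2]\le\mu$. Hence $E[\theta_vR_k]$ and $E[\theta_wR_k]$ are at most $\sqrt{\delta\mu}$. We also have $1\le(1-\theta_v)(1-\theta_w)+\theta_v+\theta_w$, and probability vectors satisfy $\sum_s\sqrt{p_sq_s}\le1-\|p-q\|_1^2/8$. Therefore

$$E[R_k]\le\sqrt\mu\Big(1-\tfrac18E\|p_k-q_k\|_1^2+2\sqrt\delta\Big).$$

On the other hand, $R_k\ge1+\log R_k$. The sum $\sum_{k<K}\log R_k$ telescopes and is bounded uniformly in $K$. Thus the averages of $E[R_k]$ have lower limit at least one, and (18) follows. ∎

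**Corollary 1.** Suppose Assumption 1 holds. Consider the class of direct, or of inverse, $N$-term certificates, with or without the requirement of past-measurability, and suppose it is lossless. Let $f$ be an elementary function whose values are positive probability vectors, and let $\eta>0$. Then some test system for $f$ has a certificate in the class such that

$$\frac1K\sum_{k=0}^{K-1}E\big\|E[f(\xi^{k+})\mid{\cal H}_k]-q_k\big\|_1\le\eta\tag{19}$$

for all sufficiently large $K$.

*Proof:* Choose $L$ and $\tau$ so large that $f$ is a function of the word and $16\sqrt\delta<\eta^2/2$. This is possible because $N$, $d$ and $b$ do not change with $L$ and $\tau$. Next choose $\lambda>1$ with $8(1-\lambda^{-\tau})<\eta^2/2$. If $A$ is the test system, then $A/\lambda$ is stable. A certificate of rate less than one for $A/\lambda$ is a certificate of rate $\lambda$ for $A$. Apply Theorem 1 and Jensen's inequality. ∎

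## IV. Lossless Lyapunov Inequalities

### A. Direct Parameterizations

**Theorem 2.** Under Assumption 1, these conditions are equivalent for each positive integer $N$.

1. Direct $N$-term certificates are lossless for $\xi$.
2. Past-measurable direct $N$-term certificates are lossless for $\xi$.
3. $r(\xi)\le N$.

*Proof:* 1⇔2: Replacing $P_k$ by $E[P_k\mid{\cal G}_k]$ preserves the space containing $P_k$. It also preserves (3), with ${\cal G}_k$ in place of ${\cal H}_k$, because $A(\xi_k)$ is ${\cal G}_{k+1}$-measurable. The other direction is immediate.

3⇒2: For a stable system take (4) with ${\cal H}_k={\cal G}_k$ and $\lambda_{\min}(A)<\lambda<1$. The space defining $r(\xi)$ is finite-dimensional and hence closed in $L^1$. Truncating the entries of $W_0$ shows that it contains every entry of $P_0$. Expanding these entries in a basis gives $P_0=\sum_{i=1}^{r(\xi)}\phi_iQ_i$. By stationarity, every $P_k$ lies in the span of the same $Q_i$.

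2⇒3: Suppose $r(\xi)>N$. Elementary functions are dense in $L^1$. Hence there are elementary $g_1,\ldots,g_N$ such that $1$ and the variables $E[g_i(\xi^{0+})\mid{\cal G}_0]$ are linearly independent. Put $d=N+1$ and

$$f_s=\frac1d+\epsilon g_s\quad(s\le N),\qquad f_d=1-\sum_{s\le N}f_s,$$

where $\epsilon>0$ is small enough to make all entries positive. The entries of $p_0=E[f(\xi^{0+})\mid{\cal G}_0]$ are linearly independent, so

$$\eta_0:=\min_{\|a\|=1}E|a^Tp_0|>0.$$

Apply Corollary 1 with $\eta<\eta_0$. Since $\dim{\cal U}<d$, some unit vector $a$ is orthogonal to ${\cal U}$. By (17) and stationarity,

$$\eta_0\le E|a^Tp_k|=E|a^T(p_k-q_k)|\le E\|p_k-q_k\|_1$$

for every $k$. This contradicts (19). ∎

### B. Inverse Parameterizations

A linear constraint on reciprocals turns out to be much more restrictive. Let ${\cal P}$ be the compact space of probability measures on $\boldsymbol\Xi$, with a metric $\varrho\le1$ for weak convergence.

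**Lemma 3.** For each $N$ and $\epsilon>0$, there are an elementary function $f$ with values in the positive probability vectors of some ${\bf R}^d$, and a number $\eta>0$, with the following property. For every subspace ${\cal U}\subset{\bf R}^d$ of dimension at most $N$, the set

$${\cal D}=\{\nu\in{\cal P}:\ \|\nu(f)-q\|_1\le\eta\ \text{ for some positive }q\text{ with }1/q\in{\cal U}\}$$

is covered by $N$ balls of radius $\epsilon$.

*Proof:* Let ${\cal T}$ be the compact set of tuples $(\nu_0,\ldots,\nu_N)$ with mutual distances at least $\epsilon$. It suffices to ensure that no such tuple lies in ${\cal D}^{N+1}$, since a maximal $\epsilon$-separated subset of ${\cal D}$ then supplies the centers. We may assume that ${\cal T}$ is nonempty.

Elementary functions separate measures, and a real vector space is not a finite union of proper subspaces. Thus each tuple admits an elementary $g$ for which the numbers $\nu_i(g)$ are distinct. An affine change makes $1\le g\le2$. Distinctness is an open condition, so finitely many such functions $g_l$ serve for all of ${\cal T}$.

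Let the entries of $f$ be $\alpha(g_l+j)$, for all $l$ and $j=0,\ldots,N$, together with one entry that makes the sum one. All entries are positive if $\alpha>0$ is small. For each tuple in ${\cal T}$ and a suitable $l$, the matrix $[1/\nu_i(f_s)]_{i,s}$ contains the nonsingular Cauchy matrix

$$\frac1\alpha\left[\frac1{\nu_i(g_l)+j}\right]_{i,j=0}^N.$$

It therefore has rank $N+1$. By compactness, there is $\eta>0$ such that $[1/q^{(i)}_s]_{i,s}$ still has rank $N+1$ whenever $\|q^{(i)}-\nu_i(f)\|_1\le\eta$ for all $i$ and some tuple in ${\cal T}$. Its rows cannot all belong to ${\cal U}$. ∎

**Theorem 3.** Suppose Assumption 1 holds, and let $N$ be a positive integer.

1. Past-measurable inverse $N$-term certificates are lossless for $\xi$ if and only if $c(\xi)\le N$.
2. Inverse $N$-term certificates are lossless for $\xi$ if and only if $h(\xi)\le N$.

*Proof: Sufficiency.* Take (4) with $\lambda_{\min}(A)<\lambda<1$. In part 1 use ${\cal H}_k={\cal G}_k$. Then $P_k$ is the integral of a fixed function against one of $N$ measures. In part 2 let ${\cal H}_k$ be generated by ${\cal G}_k$ and $(z_j)_{j\le k}$. Then $P_k=E[W_k\mid z_k]$, which is finite on each state of positive probability. In both cases the $P_k$ range over one set of at most $N$ positive definite matrices. They are thus bounded, and their inverses span at most $N$ dimensions.

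*Necessity.* For each integer $\ell\ge1$, take $f$ and $\eta$ from Lemma 3 with $\epsilon=1/\ell$, and apply Corollary 1 with accuracy $\eta/\ell$. For the resulting filtration, let $\nu_k^{(\ell)}\in{\cal P}$ be the conditional law of $\xi^{k+}$ given ${\cal H}_k$.

By (17), (19) and Markov's inequality, the average over $k<K$ of $\Pr(\nu_k^{(\ell)}\notin{\cal D})$ is at most $1/\ell$ for large $K$. Hence there are $K_\ell\ge\ell$ and a list ${\cal M}_\ell$ of $N$ measures such that

$$\frac1{K_\ell}\sum_{k<K_\ell}E\big[\varrho(\nu_k^{(\ell)},{\cal M}_\ell)\big]\le\frac2\ell.\tag{20}$$

Pass to a subsequence along which the lists converge to a list ${\cal M}$.

In part 1, every $\nu_k^{(\ell)}$ is distributed as the conditional law $\nu_0$ of $\xi^{0+}$ given ${\cal G}_0$. Thus (20) gives $E[\varrho(\nu_0,{\cal M})]=0$, and $c(\xi)\le N$.

In part 2, let $\Lambda_\ell$ be the average over $k<K_\ell$ of the laws of $(\nu_k^{(\ell)},\xi_k,\nu_{k+1}^{(\ell)})$. These measures live on the compact space ${\cal P}\times{\bf K}\times{\cal P}$. Take a further subsequence with a weak limit, and let $(\nu,a,\nu')$ have the limiting law.

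The first and third marginals of $\Lambda_\ell$ differ by at most $1/K_\ell$ on any event. Hence $\nu$ and $\nu'$ have the same law, which is carried by ${\cal M}$ because of (20). The mean of $\nu$ is the law of $\xi^{0+}$, since this holds under every $\Lambda_\ell$.

Let $\psi$, $g$ and $F$ be continuous functions on ${\cal P}$, ${\bf K}$ and $\boldsymbol\Xi$, respectively. Write $(g\otimes F)(\xi^{0+})=g(\xi_0)F(\xi^{1+})$. Then

$$E[\psi(\nu)\,\nu(g\otimes F)]=E[\psi(\nu)\,g(a)\,\nu'(F)].\tag{21}$$

Indeed, (21) holds under each $\Lambda_\ell$ by the tower property, since $\xi_k$ is ${\cal H}_{k+1}$-measurable. Both integrands are continuous, so it passes to the limit.

Now form a hidden Markov model whose states are the at most $N$ measures $z$ with $\Pr(\nu=z)>0$. From state $z$, draw the output and the next state according to the law of $(a,\nu')$ given $\nu=z$. The law of $\nu$ is stationary for this model. Choosing $\psi$ to isolate one state in (21) gives

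$$z(g\otimes F)=E[g(a)\nu'(F)\mid\nu=z].$$

By induction on $j$, the output sequence started from $z$ gives every product $g_0(\xi_0)\cdots g_j(\xi_j)$ of continuous functions the same expectation as the measure $z$ does. Its law is therefore $z$. Under the stationary initial distribution, the output has the law of $\xi^{0+}$. Its two-sided stationary extension has the law of $\xi$, so $h(\xi)\le N$. ∎

**Remark 1.** The necessity proofs use only the scaled test systems $A/\lambda$ with $\lambda>1$. Hence, whenever $N$ is below the relevant entry of Table I, there is a counterexample whose matrix takes finitely many values and which decays exponentially along every driving sequence. In particular, the lower bounds persist under the boundedness assumption [1, Assumption 3] and do not depend on how null sets of histories are treated.

**Remark 2.** For $N\ge n(n+1)/2$, (1) is no restriction. The dimension of the counterexamples must therefore grow with $N$. Our test systems are very large, and we do not determine the least $N$ for a fixed $n$. The theorems also concern only certificates of the form (3), and do not exclude stability tests of other kinds.

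## V. Selected Applications

### A. Finite Markov Chain Case

The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**Corollary 2.** Let $\xi$ be a stationary irreducible finite Markov chain whose transition matrix $\Pi$ is not a permutation matrix. The least $N$ for which $N$-term certificates are lossless is

1. the rank of $\Pi$, for direct certificates;
2. the nonnegative rank of $\Pi$, for inverse certificates;
3. the number of distinct rows of $\Pi$, for past-measurable inverse certificates.

*Proof:* Some state has two possible successors and is visited infinitely often, so Assumption 1 holds. The space defining $r(\xi)$ consists of the variables $(\Pi g)(\xi_{-1})$, and the conditional laws of the future correspond to the distinct rows. This identifies $r(\xi)$ and $c(\xi)$.

Any hidden Markov model for $\xi$ gives the nonnegative factorization

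$$\Pi_{ij}=\sum_z\Pr(z_0=z\mid\xi_{-1}=i)\Pr(\xi_0=j\mid z_0=z).$$

Conversely, a minimal nonnegative factorization can be normalized to $\Pi=\Pi'\Pi''$ with row-stochastic factors. The model that emits $j$ and moves from $z$ to $z'$ with probability $\Pi''_{zj}\Pi'_{jz'}$ generates $\xi$. This identifies $h(\xi)$, and Theorems 2 and 3 apply. ∎

For example, the three numbers are $3$, $4$ and $5$ for

$$\Pi=\frac18\begin{bmatrix}4&4&0&0&0\\0&4&4&0&0\\0&0&4&2&2\\4&0&0&2&2\\2&2&2&1&1\end{bmatrix}.$$

The first three rows are independent, and the last row is the average of rows 1 and 3 as well as of rows 2 and 4. Thus the rank is three and the nonnegative rank is at most four. No nonnegative rank-one summand can be positive at two of the first four diagonal positions, so it is exactly four.

### B. Gaussian and Renewal Process Cases

**Corollary 3.** No finite $N$ makes direct or inverse $N$-term certificates lossless if $\xi$ is

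1. a stationary Gaussian process that is not i.i.d.; or
2. the indicator sequence of a stationary renewal process whose interarrival times exceed $j\in{\bf N}_0$ with probability $(1+j)^{-\alpha}$, where $\alpha>1$.

*Proof:* Both processes satisfy Assumption 1. In a hidden Markov model, every prediction is a linear combination of the variables $\Pr(z_0=z\mid{\cal G}_0)$, so $r(\xi)\le h(\xi)$. It suffices to prove $r(\xi)=\infty$.

In the Gaussian case, $Y=E[a^T\xi_0\mid{\cal G}_0]$ is a nonconstant Gaussian variable for some $a$. The prediction of $e^{{\rm i}ta^T\xi_0}$ is a nonzero multiple of $e^{{\rm i}tY}$. These variables are linearly independent for distinct $t$.

In the renewal case, suppose the latest arrival before time $0$ occurred at $-1-i$. This has positive probability for each $i\ge0$. The conditional probability of no arrival at times $0,\ldots,j-1$ is $(1+i)^\alpha(1+i+j)^{-\alpha}$. Up to a constant factor, $(1+i+j)^{-\alpha}$ equals

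$$\int_0^\infty e^{-it}e^{-jt}\,e^{-t}t^{\alpha-1}dt.$$

This is the Gram matrix of infinitely many linearly independent functions, so it has infinite rank. ∎

The entries of Table I can also be infinitely far apart. Consider the renewal process with tail $(2^{-j}+3^{-j})/2$. It is generated by two hidden states, one for each geometric component. Its probability of no arrival at age $i$ is $(2^{-i-1}+3^{-i-1})/(2^{-i}+3^{-i})$, which strictly increases with $i$. Thus two direct terms suffice, while no finite number of past-measurable inverse terms does.

### C. Markov Process Case with a Transition Density

The same construction measures the loss when $N$ is too small. Let $\lambda_N(A)$ be the infimum of the rates of direct $N$-term certificates, and put

$$\kappa_N(\xi)=\sup\{\lambda_N(A)/\lambda_{\min}(A):\ \lambda_{\min}(A)>0\},$$

where systems of all dimensions are allowed.

**Assumption 2.** The process $\xi$ is stationary and Markov. Its marginal law $\pi$ has no atoms, and it has a bounded transition density $\varphi(u,u')\ge\varphi_0>0$ with respect to $\pi$.

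A *kernel of rank $N$* is a function $\sum_{i=1}^Ng_i(u)g_i'(u')$ with bounded Borel factors. Let $e_1$ and $e_\infty$ be the distances from $\varphi$ to these kernels in $L^1(\pi\otimes\pi)$ and in the supremum norm.

**Theorem 4.** Under Assumption 2,

$$\kappa_N(\xi)\ge(1+\varphi_0e_1)^{1/4}.$$

If $e_\infty<\varphi_0$, then also

$$\kappa_N(\xi)\le\Big(\frac{\varphi_0+e_\infty}{\varphi_0-e_\infty}\Big)^{1/2}.$$

*Proof: Lower bound.* Fix $\epsilon>0$. Partition ${\bf K}$ according to finitely many digits, and let $\bar\varphi$ be obtained by averaging $\varphi$ over each cell in its second argument. By martingale convergence, the partition can be chosen so that $\bar\varphi$ is within $\epsilon$ of $\varphi$ in $L^1$. Let $f$ be the vector of indicators of the cells. Construct the test system with $\tau=1$ and with $L$ so large that $f$ depends only on the letter and $\delta\le\epsilon$.

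Take a direct $N$-term certificate of rate $\lambda$. As in Theorem 2, we may assume it is past-measurable. Apply Lemma 2. Put $p(u)=E[f(\xi_0)\mid\xi_{-1}=u]$, and let $\Delta(u)\in[0,1]$ be the $\ell_1$ distance from $p(u)$ to ${\cal U}$. A measurable choice of nearest points, divided entrywise by the probabilities of the non-null cells, defines a kernel of rank $N$ within $\pi(\Delta)$ of $\bar\varphi$ in $L^1$. Hence $\pi(\Delta)\ge e_1-\epsilon$.

Let $\underline m=\inf_k\operatorname{ess\,inf}m_k>0$. Inequality (9) implies $\mu\ge1$. By the direct form of (10), the vector $\mu y_{k+1}/\underline m\in{\cal U}$ dominates $p(\xi_k)$ entrywise. Its $\ell_1$ norm is therefore at least $1+\Delta(\xi_k)$. Using (11) and $\mu m_{k+1}\ge\underline m$, we get

$$\mu m_{k+1}/\underline m\ge1+\max\{0,\Delta(\xi_k)-2\theta_{w_k}\}.$$

Condition on ${\cal G}_k$, and use (9) and $\varphi\ge\varphi_0$:

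$$\mu^2m_k/\underline m\ge1+\varphi_0(\pi(\Delta)-2\delta)\ge1+\varphi_0(e_1-3\epsilon).$$

Taking the infimum defining $\underline m$ yields $\lambda^4\ge1+\varphi_0(e_1-3\epsilon)$. The test system has $\lambda_{\min}=1$, and $\epsilon$ is arbitrary.

*Upper bound.* Take $e\in(e_\infty,\varphi_0)$ and put $\rho=(\varphi_0+e)/(\varphi_0-e)$. Divide a kernel of rank $N$ that is uniformly within $e$ of $\varphi$ by $1-e/\varphi_0$. The result $\tilde\varphi$ satisfies $\varphi\le\tilde\varphi\le\rho\varphi$. For $\lambda>\sqrt\rho\,\lambda_{\min}(A)$, define

$$P(u_{-1})=\sum_{j\ge0}\lambda^{-2j}\int\Phi_j^T\Phi_j\prod_{i=0}^j\tilde\varphi(u_{i-1},u_i)\,\pi(du_i),$$

where $\Phi_j=A(u_{j-1})\cdots A(u_0)$. The $j$th integral is at most $\rho^{j+1}E[\Phi_j^T\Phi_j\mid\xi_{-1}=u_{-1}]$. Thus $P$ is essentially bounded, $P\ge I$, and

$$P(u)=\int\tilde\varphi(u,u')\big(I+\lambda^{-2}A(u')^TP(u')A(u')\big)\pi(du').$$

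This identity places $P(u)$ in a space of dimension at most $N$. Since $\tilde\varphi\ge\varphi$, it also shows that $P_k=P(\xi_{k-1})$ satisfies (3). ∎

**Corollary 4.** Fix positive integers $Z$ and $\sigma$. Consider the stationary Markov processes on $[0,1]^Z$ with uniform marginal law and a $C^\sigma$ transition density $\varphi\ge1/2$ whose partial derivatives of orders $0,\ldots,\sigma$ are bounded by $2$ in modulus. There are $c_1,c_2>0$, depending only on $Z$ and $\sigma$, such that for all sufficiently large $N$,

$$c_1N^{-\sigma/Z}\le\sup_\xi\kappa_N(\xi)-1\le c_2N^{-\sigma/Z}.$$

*Proof:* Piecewise Taylor expansion in the first argument on a uniform grid gives $e_\infty=O(N^{-\sigma/Z})$. Theorem 4 then gives the upper bound.

For the lower bound put $l=\lceil(200N)^{1/Z}\rceil$ and $D=l^Z$. We first find a sign matrix far from all matrices of rank $N$, by a counting argument in the manner of [17]. Warren's theorem [18] states that $m\ge v$ real polynomials of degree at most two in $v$ variables realize at most $(8{\rm e}m/v)^v$ sign patterns without zeros. Hence $D\times D$ matrices of rank at most $N$ have at most $(4{\rm e}D/N)^{2ND}<{\rm e}^{D^2/8}$ such patterns.

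By Hoeffding's inequality, the fraction of sign matrices within Hamming distance $D^2/4$ of a given pattern is at most ${\rm e}^{-D^2/8}$. So some sign matrix $S$ satisfies

$$\sum_{i,j}|S_{ij}-R_{ij}|\ge D^2/4\quad\text{whenever }{\rm rank}\,R\le N.\tag{22}$$

Matrices $R$ with zero entries are covered by perturbing their factors.

Fix a nonzero smooth function $\psi$ with integral zero and compact support in $(0,1)^Z$. Divide the unit cube into $D$ cubes of side $1/l$. Let $\psi_i$ be the copy of $\psi$ on cube $i$, obtained by rescaling the argument. Define

$$\varphi(u,u')=1+\epsilon\sum_{i,j}S_{ij}\psi_i(u)\psi_j(u'),\qquad\epsilon=c_0l^{-\sigma}.$$

This function integrates to one in each argument. For small $c_0=c_0(Z,\sigma)>0$, it defines a process in the stated class. Given a kernel $\hat\varphi$ of rank $N$, the matrix

$$R_{ij}=\frac{D^2}{\epsilon\|\psi\|_{L^2}^4}\iint\hat\varphi(u,u')\psi_i(u)\psi_j(u')\,du\,du'$$

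has rank at most $N$. The same formula applied to $\varphi$ gives $S$. The functions $\psi_i$ have disjoint supports, so (22) implies

$$\|\varphi-\hat\varphi\|_{L^1}\ge\frac{\epsilon\|\psi\|_{L^2}^4}{4\|\psi\|_{L^\infty}^2}.$$

Theorem 4 now gives the lower bound. ∎

Thus, in the worst case over this class and over all state dimensions, certifying decay rates to relative accuracy $\epsilon$ by a direct parameterization requires the order of $\epsilon^{-Z/\sigma}$ decision matrices. Piecewise polynomial weights attain this order, and adapting the weights to the system cannot improve it.

## VI. Conclusion

For stationary processes without atoms in their path law, we determined how many decision matrices make the Lyapunov inequality of [1] lossless for systems of all dimensions. The answer is the Hankel rank for direct parameterizations. For inverse parameterizations it is the hidden Markov order, or the number of causal states if only the past may be used. All three lower bounds come from one family of systems whose certificates must predict the driving process. The same family gives the optimal worst-case order of conservatism of direct parameterizations for Markov processes with smooth, uniformly positive transition densities. The corresponding numbers for a fixed state dimension, and for nonstationary processes, are left open.
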